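\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ren}{\mathsf{R}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Reverse Transportation and Harnack Inequalities for Non-convex Langevin Systems with Interactions of Small Operator Norm}
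\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study underdamped Langevin dynamics made of $N$ blocks. Each block has its own non-convex potential with bounded Hessian, which is either strongly convex outside a ball or, for blocks of bounded dimension, a Lipschitz perturbation of a strongly convex function. The blocks interact through an arbitrary $C^1$ force whose Euclidean Lipschitz constant lies below a small threshold that does not depend on $N$. For all R\'enyi orders $q\geq1$, all $t>0$ and all initial points we prove
\[
\Ren_q(\delta_zP_t|\delta_{z'}P_t)\leq Cq\,(1\wedge t)^{-3}e^{-2\chi t}|z-z'|^2,
\]
where $C,\chi>0$ depend neither on $N$ nor on the total dimension. The friction has to exceed $\sqrt M-\sqrt m$, where $m,M$ bound the Hessians of the convex parts. In particular, every friction is allowed if $M=m$. Under the same hypotheses we obtain power Harnack inequalities, exponential contraction in $\Wc_\infty$, and uniform log-Sobolev inequalities for the transition laws and the invariant measure. The interaction need not be pairwise, local, summable or conservative. The results also hold for overdamped dynamics.
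\end{abstract}

\section{Introduction}
Split the position $x=(x_1,\dots,x_N)\in\R^d$ into blocks $x_i\in\R^{k_i}$ and let $U(x)=\sum_iu_i(x_i)$. We consider the process $Z_t=(X_t,V_t)$ given by
\begin{equation}\label{eq:uld}\tag{ULD}
\begin{cases}
\dd X_t=V_t\,\dd t,\\
\dd V_t=\{-\gamma V_t-\nabla U(X_t)+F(X_t)\}\,\dd t+\sqrt{2\gamma}\,\dd W_t,
\end{cases}
\end{equation}
where $F:\R^d\to\R^d$ is an interaction force, and its overdamped counterpart
\begin{equation}\label{eq:old}\tag{OLD}
\dd X_t=\{-\nabla U(X_t)+F(X_t)\}\,\dd t+\sqrt2\,\dd W_t .
\end{equation}
Either semigroup is denoted by $P_t$.

Habring and Nagler~\cite{HN} treat \eqref{eq:uld} with $N=1$ and $F=0$. For a potential that is strongly convex outside a ball, and for large friction, they bound $\KL(\delta_zP_t|\delta_{z'}P_t)$ by a quantity that decays exponentially in $t$. Their constants do not involve $d$, but they deteriorate exponentially with the size of the non-convex region. In spin systems, particle systems and many statistical models, however, every coordinate contributes its own non-convexity. A sum of $N$ double wells is not convex outside any ball, and its force is dissipative only at distances of order $\sqrt N$.

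For $F=0$ one can tensorize. The question we address is whether a dimension-free inequality survives an interaction. In the strongly convex case it is enough that $F$ has a small Euclidean Lipschitz constant. We show that the same is true for non-convex blocks. Suppose that the blocks have bounded Hessians and strongly convex tails, and that $\gamma>\sqrt M-\sqrt m$ (Assumptions~\ref{ass:blocks} and~\ref{ass:int}). Then there is $\beta_0>0$, independent of $N$ and $d$, such that $\sup_x\|\nabla F(x)\|\leq\beta_0$ implies
\begin{equation}\label{eq:intro}
\Ren_q(\delta_zP_t|\delta_{z'}P_t)\leq Cq\,(1\wedge t)^{-3}e^{-2\chi t}|z-z'|^2,\qquad q\geq1 .
\end{equation}
The precise statements are Theorems~\ref{thm:main} and~\ref{thm:harnack}.

The difficulty is a mismatch of norms. Reflection coupling contracts a concave function of the distance in each block. Summing over blocks gives an $\ell^1$ distance, and hence a Dobrushin-type condition on sums of the absolute values of the interaction coefficients. For a random matrix with entries of size $\beta/\sqrt N$ these sums are of order $\beta\sqrt N$, whereas the operator norm is of order $\beta$. Nor can one simply perturb a $\Wc_2$ contraction of the product system over short time steps, since its prefactor would be paid at every step.

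We therefore do not couple two copies of the interacting system over long times. We regard an observable $f(Z_T)$ as a functional of the path of one block, with the other noises frozen. Its sensitivities to the \emph{interior} of these paths have a small sum of squares, and this uses only the operator norm of $\nabla F$. So $f(Z_T)$ essentially sees each block through its endpoint. That endpoint is close to the endpoint of an isolated block driven by a deterministic force. The isolated blocks are independent and forget their early noise, so their contributions add up in $\ell^2$.

\section{Related Work and Contributions}

\paragraph{Reverse transportation and Harnack inequalities}
Dimension-free Harnack inequalities go back to Wang~\cite{Wang}, and their proof by a shifted process and Girsanov's theorem to~\cite{ATW06}. See~\cite{AC} for the R\'enyi formulation and~\cite{GW,ACZ} for kinetic equations. For non-convex kinetic dynamics,~\cite{HN} obtains exponential decay in relative entropy with a factor that is linear in $|z-z'|$ at short distances, and proposes the R\'enyi case as future work. Lu, Mattingly and Wang~\cite{LMW} obtain the quadratic factor at each fixed R\'enyi order. They do so globally for overdamped drifts that are dissipative at large distances, and at bounded separations for kinetic dynamics with large friction. The preprint~\cite{UFI} proves uniform functional inequalities and $\Wc_\infty$ contraction at arbitrary temperature for a class of Langevin diffusions without global dissipativity. Estimates that depend on a dissipativity radius for the whole system are not uniform in $N$ in our setting.

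\paragraph{Weakly interacting diffusions}
Componentwise reflection coupling gives $N$-independent rates in $\ell^1$-based Wasserstein distances~\cite{Eberle}. For kinetic mean-field systems see~\cite{GLM,Schuh}. Euclidean $\Wc_2$ contraction for non-convex particle systems is proved at high temperature in~\cite{Mon1,LMM}. The kinetic coupling of~\cite{EGZ} works at every friction, but its rate is exponentially small in $d$, and its authors ask for classes of models with a better dependence on the dimension. Already for the free kinetic process on a torus, co-adapted couplings lose in the dependence on the initial distance~\cite{DEH}.

\paragraph{Operator norm conditions at equilibrium}
The Poincar\'e inequality for Gibbs measures under a spectral condition on the interaction is due to Helffer~\cite{Helffer}; see also~\cite{Ledoux}. For the log-Sobolev inequality, the criterion of~\cite{OR} uses absolute values of the mixed derivatives. Marton's criterion~\cite{Marton} uses the norm of a matrix of mixed derivatives whose blocks are evaluated at different points. The criterion of~\cite{BB} is spectral and concerns quadratic interactions. On the hypercube,~\cite{AJKPV} proves a spectral gap for general Hamiltonians with small Hessian. These works use the explicit Gibbs density. Log-Sobolev inequalities for non-equilibrium steady states under dissipativity at large distances are proved in~\cite{MW,HKMR}.

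\paragraph{Contributions}
To our knowledge, \eqref{eq:intro} is the first exponentially decaying reverse transportation inequality for non-convex blocks with arbitrary barrier heights that is uniform in their number under a bound on the operator norm of the interaction alone. The same applies to the Wasserstein contraction, even for \eqref{eq:old}, and to the log-Sobolev inequalities along the flow. The new ingredient is the decoupling argument of Sections~\ref{sec:decoupling} and~\ref{sec:contraction}. The other steps adapt known techniques, which we credit where they are used.

\section{Notation and Assumptions}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for $L^p$ norms and $\Wc_p$ for Euclidean Wasserstein distances. The index $-i$ refers to all blocks other than $i$. We set
\[
\Ren_q(\mu|\nu)=\frac1{q-1}\log\int\Big(\frac{\dd\mu}{\dd\nu}\Big)^q\dd\nu,\qquad
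\Ren_1=\KL,\qquad
\Ent_\mu f=\mu(f\log f)-\mu f\log\mu f,
\]
with $\Ren_q=\infty$ unless $\mu\ll\nu$. The space $C_b^1$ consists of the bounded $C^1$ functions with bounded gradient.

\begin{assumption}\label{ass:blocks}
There are $0<m\leq M$, $L,R,G\geq0$ and $k\in\mathbb N$ such that each $u_i\in C^2(\R^{k_i})$ satisfies $\|\nabla^2u_i\|\leq L$ and at least one of the following conditions.
\begin{enumerate}
\item[(I)] $mI\preceq\nabla^2u_i(x)\preceq MI$ for $|x|\geq R$. Here $k_i$ is arbitrary.
\item[(II)] $k_i\leq k$ and $u_i=u_i^0+w_i$, where $u_i^0\in C^2$, $mI\preceq\nabla^2u_i^0\preceq MI$ and $|\nabla w_i|\leq G$ everywhere.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:int}
$F\in C^1(\R^d;\R^d)$ and $\beta:=\sup_x\|\nabla F(x)\|\leq1$. For \eqref{eq:uld} we also require $\gamma>\sqrt M-\sqrt m$.
\end{assumption}

Both assumptions are in force throughout. By \emph{the parameters} we mean $\gamma,L,m,M,R,G,k$, where $\gamma:=1$ for \eqref{eq:old}. Positive constants $c,C$ depend only on the parameters, and $C_T$ may also depend on a time horizon $T$. They never depend on $N$, $d$, $F$ or the initial point.

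\begin{example}
The potential $u(x)=\frac m2x^2-\log\cosh(ax)$ of a Gaussian mixture is a double well if $a^2>m$. It satisfies (II) with $M=m$, so every friction is allowed. One may take $F(x)=Jx$ or $F(x)=J\tanh(x)$ for any matrix $J$ of small norm, symmetric or not. This includes soft-spin Sherrington--Kirkpatrick models at weak coupling. No bound on the size of $F$ itself is imposed.
\end{example}

\section{Proof of the main result}

\subsection{Set-up}
Put $b=-\nabla U+F$ and $\sigma=\sqrt{2\gamma}$. Both equations have the form
\begin{equation}\label{eq:sde}
\dd Z_t=\{AZ_t+Bb(X_t)\}\,\dd t+\sigma B\,\dd W_t,\qquad X_t=\Pi Z_t .
\end{equation}
For \eqref{eq:uld}, $A(x,v)=(v,-\gamma v)$, $Bw=(0,w)$ and $\Pi(x,v)=x$. For \eqref{eq:old}, $A=0$ and $B=\Pi=I$. We use the same letters for a single block. The drift is Lipschitz with constant $\ell=2+\gamma+L$.

Let $\Phi_{s,t}$ be the propagator of $\mathcal A_t=A+B\nabla b(X_t)\Pi$. Then $\|\Phi_{s,t}\|\leq e^{\ell(t-s)}$, and the Malliavin derivative of $Z_t$ at time $s\leq t$ is $\sigma\Phi_{s,t}B$. For a deterministic initial point, the Gaussian Poincar\'e inequality gives
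\begin{equation}\label{eq:var}
\Var g(Z_t)\leq C_T\,\mathrm{Lip}(g)^2,\qquad t\leq T .
\end{equation}

Given $Z_0=z$, a horizon $T$ and $f\in C_b^1$, we write
\begin{gather*}
\varphi=f(Z_T),\qquad f_t=P_{T-t}f\in C_b^1,\qquad p_t=\Phi_{t,T}^\top\nabla f(Z_T),\\
Y_t=\E[p_t|\mathcal F_t]=\nabla f_t(Z_t),\qquad y(t)=\E|Y_t|^2 .
\end{gather*}
Thus $\dot p_t=-\mathcal A_t^\top p_t$. The Clark--Ocone formula and the bound on $\Phi$ yield
\begin{equation}\label{eq:clark}
\dd f_t(Z_t)=\sigma B^\top Y_t\cdot\dd W_t,\qquad
\Var\varphi\leq\sigma^2\!\int_0^T\! y(t)\,\dd t,\qquad
y(s)\leq e^{2\ell(t-s)}y(t)\ \ (s\leq t).
\end{equation}

Next we fix a path that removes a displacement $e$ within time $\tau\in(0,1]$. For \eqref{eq:uld}, let $\theta$ be the cubic polynomial with $(\theta_0,\dot\theta_0)=e$ and $\theta_\tau=\dot\theta_\tau=0$. Put $\Theta=(\theta,\dot\theta)$ and $\psi=-(\ddot\theta+\gamma\dot\theta)/\sigma$. For \eqref{eq:old}, put $\Theta_t=\theta_t=(1-t/\tau)e$ and $\psi=-\dot\theta/\sigma$. These maps act coordinatewise and
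\begin{equation}\label{eq:steer}
\dot\Theta=A\Theta-\sigma B\psi,\qquad|\theta_t|\leq C|e|,\qquad\int_0^\tau|\psi_t|^2\dd t\leq C\tau^{-\alpha}|e|^2,
\end{equation}
where $\alpha=3$ for \eqref{eq:uld} and $\alpha=1$ for \eqref{eq:old}. For $\tau\leq T$, integrating $\frac{\dd}{\dd t}(p_t\cdot\Theta_t)$ and taking expectations gives the Bismut-type identity
\begin{equation}\label{eq:bismut}
Y_0\cdot e=\E\int_0^\tau B^\top Y_t\cdot\{\sigma\psi_t+\nabla b(X_t)\theta_t\}\,\dd t .
\end{equation}

Finally, for a progressively measurable $a$ with $\E\int_0^t|a_s|^2\dd s<\infty$ for all $t$, let $Z^a$ solve \eqref{eq:sde} with the additional drift $\sigma Ba_t$. The following is a version of the short-time shifted Girsanov estimate of~\cite{GW,ACZ,HN}.

\begin{lemma}\label{lem:short}
For $0<\tau\leq1\wedge t$ and any probability measure $\mu$,
\[
\KL(\law Z^a_t|\mu P_\tau)\leq C\tau^{-\alpha}\Wc_2^2(\law Z^a_{t-\tau},\mu)+\E\int_{t-\tau}^t|a_s|^2\dd s .
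\]
The same bound holds if a deterministic time-dependent force is added to $b$.
\end{lemma}
\begin{proof}
Shift time so that $t=\tau$. Enlarge $\mathcal F_0$ by independent randomness so that it carries $\tilde Z_0\sim\mu$, optimally coupled with $Z_0^a$. Take $e=\tilde Z_0-Z_0^a$. The process $Z^a+\Theta$ starts with law $\mu$ and ends at $Z^a_\tau$. It solves the perturbed equation with
\[
\tilde a=a-\psi+\sigma^{-1}\{b(X^a)-b(X^a+\theta)\}.
\]
By the Girsanov bound for drifts of finite energy (see~\cite{Lehec}) and data processing, the divergence is at most $\frac12\E\int_0^\tau|\tilde a_s|^2\dd s$. Now use \eqref{eq:steer}.
\end{proof}

\paragraph{Proof outline}
\begin{enumerate}
\item An isolated block forgets its early noise, uniformly over deterministic external forces (Section~\ref{sec:single}).
\item An observable of the interacting system depends on $W_i$ almost only through the endpoint of such an isolated block. The errors are small in $\ell^2$ over $i$ (Section~\ref{sec:decoupling}).
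\item These facts bound $y(0)$ by a small multiple of later values of $y$, which gives contraction in $\Wc_2$ (Section~\ref{sec:contraction}).
\item An argument with the F\"ollmer drift then gives all R\'enyi orders (Sections~\ref{sec:entropy} and~\ref{sec:together}).
\end{enumerate}

\subsection{Forgetting in a single block}\label{sec:single}

A block of high dimension rarely visits the ball in which it fails to be convex, so it can be treated directly. A related gain from the dimension appears in~\cite{Mon1}.

\begin{lemma}\label{lem:large}
There are $T_1\geq1$, $k_*\geq k$ and $\beta_1>0$, depending only on the parameters, with the following property. If $\beta\leq\beta_1$ and the deterministic vector $e$ is supported on blocks with $k_i>k_*$, then $\E|\Phi_{0,T_1}e|^2\leq|e|^2/64$.
\end{lemma}
\begin{proof}
Such blocks satisfy (I). Let $\Phi^0$ be the block-diagonal propagator over $[0,T_1]$ of $A-B\nabla^2U(X_t)\Pi$. Duhamel's formula gives $\|\Phi_{0,T_1}-\Phi^0\|\leq C_{T_1}\beta$. Let $O_i=\int_0^{T_1}\one_{\{|X_{i,t}|<R\}}\dd t$. By Lemma~\ref{lem:lyap}(i), $\|\Phi_i^0\|^2\leq Ce^{-cT_1+CO_i}$. Since $0\leq O_i\leq T_1$,
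\[
\E\|\Phi^0_i\|^2\leq Ce^{-cT_1}(1+C_{T_1}\E O_i).
\]
It suffices to show that, for fixed $T_1$, $\E O_i\to0$ uniformly as $k_i\to\infty$. One then chooses $T_1$, $k_*$ and $\beta_1$ in this order.

In operator norm, $\Pi\Phi_{s,t}B=(t-s)^{(\alpha-1)/2}(I+O(t-s))$. By the Clark--Ocone formula and Jensen's inequality, each scalar coordinate of $X_t$ therefore has variance at least $c(1\wedge t)^\alpha$. Hence $\E|X_{i,t}|^2\geq ck_i(1\wedge t)^\alpha$, whereas $\Var|X_{i,t}|\leq C_{T_1}$ by \eqref{eq:var}. By Chebyshev's inequality, $\PP(|X_{i,t}|<R)\to0$ uniformly for $t\in[t_0,T_1]$, for each $t_0>0$. The claim follows.
\end{proof}

We fix $T_1$ and $k_*$, and call a block \emph{small} if $k_i\leq k_*$.

\begin{lemma}\label{lem:forget}
Let block $i$ be small, let $h$ be continuous and deterministic, and let
\begin{equation}\label{eq:forced}
\dd\bar Z_t=\{A\bar Z_t-B\nabla u_i(\bar X_t)+Bh(t)\}\,\dd t+\sigma B\,\dd W_{i,t}
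\end{equation}
with deterministic initial point. If $\xi$ is a standard Gaussian variable determined by $W_i|_{[0,1]}$, then for $T\geq1$
\[
\big\|\E[\xi\,|\,\bar Z_T]\big\|_2\leq Ce^{-cT}.
\]
The constants do not depend on $h$.
\end{lemma}
\begin{proof}
Let $\bar P_{s,t}$ be the transition operators of \eqref{eq:forced}. We adapt the proof of Harris' theorem in~\cite{HM}, using the distance of two copies as Lyapunov function. For $\kappa>0$ put
\[
[g]=\sup_{z\neq z'}\frac{|g(z)-g(z')|}{1+\kappa|z-z'|}.
\]

Start two copies at distance $r$ and run them with the same noise for a time $T_0$. By Lemma~\ref{lem:lyap}(ii), their distance is then at most $\bar r=Ce^{-cT_0}r+C$. Couple their laws maximally one time unit later, and call the resulting distance $r'$. Lemma~\ref{lem:short} and the Bretagnolle--Huber inequality $1-\mathrm{TV}\geq\frac12e^{-\KL}$ give $\PP(r'=0)\geq\frac12e^{-C\bar r^2}$. In this last step the two means differ by at most $e^\ell\bar r$. By \eqref{eq:var}, each law has mean deviation at most $C\sqrt{k_*}$. So we can fix $T_0$ and $R_1>0$ such that $\E r'\leq r/2+R_1$.

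Let $\delta>0$ be a lower bound for $\PP(r'=0)$ when $r\leq4R_1$, and put $\kappa=\delta/(6R_1)$. Then
\[
\E\big[\one_{\{r'>0\}}(1+\kappa r')\big]\leq
\begin{cases}1-\delta/2,&r\leq4R_1,\\ 1+\frac34\kappa r,&r>4R_1.\end{cases}
\]
In both cases this is at most $(1-c)(1+\kappa r)$. Thus $[\bar P_{s,s+T_0+1}g]\leq(1-c)[g]$ for every $s$, and $[\bar P_{1,T}g]\leq Ce^{-cT}$ whenever $|g|\leq1$. For such $g$, since $\E\xi=0$,
\[
|\E[\xi g(\bar Z_T)]|
=\big|\E\big[\xi\{\bar P_{1,T}g(\bar Z_1)-\bar P_{1,T}g(\E\bar Z_1)\}\big]\big|\leq Ce^{-cT}.
\]
So $S=\E[\xi|\bar Z_T]$ satisfies $\|S\|_1\leq Ce^{-cT}$. We conclude by $\|S\|_2\leq\|S\|_1^{1/3}\|S\|_4^{2/3}$ and $\|S\|_4\leq\|\xi\|_4$.
\end{proof}

\subsection{Decoupling on path space}\label{sec:decoupling}

Fix $T\geq1$. Let $\Omega_0$ be the space of continuous paths $\omega$ on $[0,T]$ in the state space of a small block, with $\omega_0=0$ and the supremum norm. For \eqref{eq:uld} we require that the velocity is the derivative of the position. Let $\mathsf b$ be a measurable drift with
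\begin{equation}\label{eq:functional}
\mathsf b_t(0)=0,\qquad|\mathsf b_t(\omega)-\mathsf b_t(\omega')|\leq K_0\sup_{s\leq t}|\omega_s-\omega'_s| .
\end{equation}
Let $\PP_{\mathsf b}$ be the law on $\Omega_0$ of the solution of $\dd\omega_t=\{A\omega_t+B\mathsf b_t(\omega)\}\dd t+\sigma B\,\dd W_t$. The next lemma says that a functional which is insensitive to the interior of the path is close to a regular function of the endpoint.

\begin{lemma}\label{lem:bridge}
For $K,\varepsilon>0$ there are $\vartheta>0$ and $\Lambda_*<\infty$, depending only on $K,\varepsilon,K_0,T$ and the parameters, with the following property. Let $\phi:\Omega_0\to[-K,K]$ be $C^1$. Suppose that its directional derivatives satisfy
\[
|\partial_\zeta\phi(\omega)|\leq\mathsf p(\omega)|\zeta_T|+\mathsf r(\omega)\|\zeta\|_\infty\qquad(\omega,\zeta\in\Omega_0),
\]
where $\|\mathsf p\|_{L^2(\PP_{\mathsf b})}\leq1$ and $\|\mathsf r\|_{L^2(\PP_{\mathsf b})}\leq\vartheta$. Then there is a bounded $\Lambda_*$-Lipschitz function $g$ with
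\[
\|\phi(\omega)-g(\omega_T)\|_{L^2(\PP_{\mathsf b})}\leq\varepsilon .
\]
\end{lemma}
\begin{proof}
In this proof constants may also depend on $K_0$ and $T$. Let $\Q=\PP_0$, a centered Gaussian measure, and let $\mathcal B_\Lambda=\{\|\omega\|_\infty<\Lambda\}$. By Gr\"onwall's and Markov's inequalities, $\PP_{\mathsf b}(\mathcal B_\Lambda^c)+\Q(\mathcal B_\Lambda^c)\leq C/\Lambda$. Switching off $\mathsf b$ once $|\omega_t|$ reaches $\Lambda$ makes it bounded and does not change the law on $\mathcal B_\Lambda$. Girsanov's theorem and the Cauchy--Schwarz inequality thus give, for $H\geq0$,
\begin{equation}\label{eq:compare}
\E_{\Q}[H\one_{\mathcal B_\Lambda}]\leq C_\Lambda\|H\|_{L^2(\PP_{\mathsf b})},\qquad
\E_{\PP_{\mathsf b}}[H\one_{\mathcal B_\Lambda}]\leq C_\Lambda\|H\|_{L^2(\Q)} .
\end{equation}

Under $\Q$ the endpoint $\omega_T$ is a non-degenerate Gaussian vector. Write $\omega=\omega^\circ+\mathsf L\omega_T$, where $\mathsf Lw=\E_\Q[\omega|\omega_T=w]$ is linear in $w$. The bridge $\omega^\circ$ is independent of $\omega_T$ and vanishes at time $T$. Take an independent copy $\tilde\omega$ and $\varrho\in(0,1]$. We use the rotation of Maurey and Pisier~\cite{Pisier}, with different speeds for the two components:
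\[
\omega^s=\cos(s)\,\omega^\circ+\sin(s)\,\tilde\omega^\circ+\mathsf L\{\cos(\varrho s)\,\omega_T+\sin(\varrho s)\,\tilde\omega_T\},\qquad0\leq s\leq\pi/2 .
\]
Each $\omega^s$ has law $\Q$. The path $\omega^{\pi/2}$ depends on $\omega$ only through $\omega_T$, so $\E[\phi(\omega^{\pi/2})|\omega]=g(\omega_T)$ with $|g|\leq K$. Because of the Gaussian average over $\tilde\omega_T$, the function $g$ is Lipschitz with constant $\Lambda_*=CK/\varrho$.

If $\omega,\tilde\omega\in\mathcal B_\Lambda$, then $\omega^s$ and $\partial_s\omega^s$ lie in $\mathcal B_{C\Lambda}$, and $|\partial_s\omega^s_T|\leq2\varrho\Lambda$. Integrating $\partial_s\phi(\omega^s)$ on this event and using the first inequality in \eqref{eq:compare}, we get
\[
\E_\Q|\phi-g(\omega_T)|\leq\frac{CK}\Lambda+C\Lambda\,\E_\Q[(\varrho\,\mathsf p+\mathsf r)\one_{\mathcal B_{C\Lambda}}]
\leq\frac{CK}\Lambda+C'_\Lambda(\varrho+\vartheta).
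\]
The second inequality in \eqref{eq:compare}, with another radius $\Lambda_1$, gives
\[
\E_{\PP_{\mathsf b}}|\phi-g(\omega_T)|^2\leq\frac{CK^2}{\Lambda_1}+C_{\Lambda_1}\big(8K^3\,\E_\Q|\phi-g(\omega_T)|\big)^{1/2}.
\]
Choose $\Lambda_1$ large, then $\Lambda$ large, and then $\varrho$ and $\vartheta$ small.
\end{proof}

We return to the interacting system started at $z$. For each small block, let $\bar Z_i$ solve \eqref{eq:forced} from $z_i$, with the same Brownian motion $W_i$ and with $h(t)=\E F_i(X_t)$. Since this force is deterministic, the processes $\bar Z_i$ are \emph{independent}. Each coordinate of $F_i$ is $\beta$-Lipschitz, so \eqref{eq:var} and Gr\"onwall's inequality give
\begin{equation}\label{eq:close}
\|Z_{i,T}-\bar Z_{i,T}\|_2\leq C_T\beta .
\end{equation}
Added over all blocks, these errors would be of order $\beta\sqrt N$. The following lemma avoids this factor.

\begin{lemma}\label{lem:decouple}
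For $T\geq1$ and $\eta>0$ there is $\beta_2>0$, depending only on $T,\eta$ and the parameters, such that the following holds for $\beta\leq\beta_2$. For each small block let $\Gamma_i$ be a real function of $W_i$ with $\|\Gamma_i\|_4\leq3$ and $\E[\Gamma_i|\bar Z_{i,T}]=0$. Then for all $f\in C_b^1$,
\[
\sum_{i\text{ small}}\big|\E[f(Z_T)\Gamma_i]\big|^2\leq\eta^2\,\E|\nabla f(Z_T)|^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: freezing the other noises.}
Fix $i$ and a realization of $W_{-i}$. Let $z^*$ be the path of block $i$ in the solution of \eqref{eq:sde} with $W_i$ replaced by $0$. For $\omega\in\Omega_0$, prescribe the path $z^*+\omega$ for block $i$ and solve the equations of the other blocks. This defines a path $\mathcal Z(\omega)$ of the whole system. The map $\mathcal Z$ is non-anticipating and $C^1$. By Gr\"onwall's inequality it is $C_T$-Lipschitz for the supremum norms. Hence
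\[
\mathsf b_t(\omega)=b_i(\Pi\mathcal Z_t(\omega))-b_i(\Pi\mathcal Z_t(0))
\]
satisfies \eqref{eq:functional} with $K_0=C_T$. Given $W_{-i}$, the path $\omega=Z_i-z^*$ has law $\PP_{\mathsf b}$, and $Z=\mathcal Z(\omega)$. We regard $\varphi=f(\mathcal Z_T(\omega))$ and the adjoint path $p$, solved along $\mathcal Z(\omega)$, as functions on all of $\Omega_0$.

\emph{Step 2: the sensitivities.}
Let $\Delta=\partial_\zeta\mathcal Z(\omega)$. Then $\Delta_i=\zeta$, $\Delta_0=0$ and $\|\Delta\|_\infty\leq C_T\|\zeta\|_\infty$. For $j\neq i$ we have $\dot\Delta_j=(\mathcal A\Delta)_j$. When we differentiate $\sum_{j\neq i}p_j\cdot\Delta_j$, all terms that do not involve block $i$ cancel. The off-diagonal blocks of $\mathcal A$ come from $F$ alone, so
\[
\frac{\dd}{\dd t}\sum_{j\neq i}p_j\cdot\Delta_j
=(\nabla F^\top B^\top p)_i\cdot\Pi\zeta-(B^\top p)_i\cdot(\nabla F\,\Pi\Delta)_i .
\]
Here $\nabla F$ is evaluated at $X_t$, and its diagonal block cancels between the two terms. Since $\partial_\zeta\varphi=p_T\cdot\Delta_T$, it follows that $|\partial_\zeta\varphi|\leq\mathsf p_i|\zeta_T|+\mathsf r_i\|\zeta\|_\infty$, where
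\[
\mathsf p_i=|p_{i,T}|,\qquad
\mathsf r_i=\int_0^T\Big\{\big|(\nabla F(X_t)^\top B^\top p_t)_i\big|+C_T\beta\,|p_{i,t}|\Big\}\dd t .
\]
Along the actual solution $Z$, the adjoint path $p$ is the same for every $i$. Therefore, almost surely,
\begin{equation}\label{eq:squares}
\sum_i\mathsf p_i^2\leq|\nabla f(Z_T)|^2,\qquad\sum_i\mathsf r_i^2\leq C_T\beta^2|\nabla f(Z_T)|^2 .
\end{equation}

\emph{Step 3: normalization.}
Fix $K,\varepsilon>0$, take $\vartheta$ and $\Lambda_*$ from Lemma~\ref{lem:bridge}, and assume $\beta\leq\vartheta$. Write $\|H\|_{(i)}=\E[|H|^2\,|\,W_{-i}]^{1/2}$ and put
\[
n_i=\big\|\varphi-\E[\varphi|W_{-i}]\big\|_{(i)}+\|\mathsf p_i\|_{(i)}+\vartheta^{-1}\|\mathsf r_i\|_{(i)} .
\]
By the Gaussian Poincar\'e inequality in $W_i$, the square of the first term is at most $\sigma^2\int_0^T\|p_{i,t}\|_{(i)}^2\dd t$. Together with \eqref{eq:squares} this gives
\begin{equation}\label{eq:ni}
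\sum_i\E n_i^2\leq C_T\,y(T),
\end{equation}
where $C_T$ does not depend on $K$ or $\varepsilon$.

\emph{Step 4: replacement by the isolated endpoint.}
Fix $W_{-i}$ again. If $n_i=0$, then $\E[\varphi\Gamma_i|W_{-i}]=0$. Otherwise put $\hat\varphi=(\varphi-\E[\varphi|W_{-i}])/n_i$ and $\phi=K\tanh(\hat\varphi/K)$. We have $|\hat\varphi-\phi|\leq K^{-1/2}|\hat\varphi|^{3/2}$ and $\|\hat\varphi\|_{(i)}\leq1$. By H\"older's inequality,
\[
\E\big[|\hat\varphi-\phi|\,|\Gamma_i|\,\big|\,W_{-i}\big]\leq3K^{-1/2}.
\]
Lemma~\ref{lem:bridge} applies to $\phi$ and gives $g$ with $\|\phi-g(Z_{i,T}-z_T^*)\|_{(i)}\leq\varepsilon$. For fixed $W_{-i}$, the variable $g(\bar Z_{i,T}-z_T^*)$ is a function of $\bar Z_{i,T}$, so it is orthogonal to $\Gamma_i$. Since also $\E\Gamma_i=0$, we obtain
\[
\big|\E[\varphi\Gamma_i|W_{-i}]\big|\leq3n_i\Big(K^{-1/2}+\varepsilon+\Lambda_*\|Z_{i,T}-\bar Z_{i,T}\|_{(i)}\Big).
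\]
The function $g$ no longer appears, so no measurable selection is needed. Taking expectations and using Cauchy--Schwarz and \eqref{eq:close},
\[
|\E[\varphi\Gamma_i]|\leq3\big(K^{-1/2}+\varepsilon+C_T\Lambda_*\beta\big)\|n_i\|_2 .
\]
Square, sum over $i$ and use \eqref{eq:ni}. Choose first $K$ and $\varepsilon$, and then $\beta_2\leq\vartheta$.
\end{proof}

\subsection{Contraction of the interacting system}\label{sec:contraction}

\begin{lemma}\label{lem:contraction}
There are $\beta_0,\chi_0>0$, depending only on the parameters, such that for $\beta\leq\beta_0$, $t\geq0$, $f\in C_b^1$ and all probability measures $\mu,\nu$,
\[
|\nabla P_tf|^2\leq Ce^{-2\chi_0t}P_t|\nabla f|^2,\qquad
\Wc_2(\mu P_t,\nu P_t)\leq Ce^{-\chi_0t}\Wc_2(\mu,\nu).
\]
\end{lemma}
\begin{proof}
Let $T\geq T_1$, $\tau\leq1$, $\eta>0$ and $\beta\leq\beta_0:=\beta_1\wedge\beta_2(T,\eta)$. Split a unit vector as $e+e'$, with $e$ supported on the small blocks and $e'$ on the others. Since $Y_0=\E[\Phi_{0,T_1}^\top Y_{T_1}]$, Lemma~\ref{lem:large} gives $|Y_0\cdot e'|\leq\frac18\sqrt{y(T_1)}$.

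For $e$, the identity \eqref{eq:bismut} together with \eqref{eq:clark} and It\^o's isometry gives
\[
\Big|Y_0\cdot e-\E\Big[\varphi\int_0^\tau\psi_t\cdot\dd W_t\Big]\Big|\leq C\tau\sqrt{y(1)} .
\]
Since $\psi$ is deterministic, we can write $\int_0^\tau\psi_t\cdot\dd W_t=\sum_{i\text{ small}}\lambda_i\xi_i$. Here $\xi_i$ is a standard Gaussian variable determined by $W_i|_{[0,1]}$, and $\sum_i\lambda_i^2\leq C\tau^{-\alpha}$. Decompose
\[
\xi_i=S_i+\Gamma_i,\qquad S_i=\E[\xi_i|\bar Z_{i,T}].
\]
The $S_i$ are independent and centered. By Lemma~\ref{lem:forget} and \eqref{eq:clark},
\[
\Big|\E\Big[\varphi\sum_i\lambda_iS_i\Big]\Big|\leq C\tau^{-\alpha/2}e^{-cT}\sqrt{T\bar y},\qquad\bar y:=\frac1T\int_0^Ty(t)\,\dd t .
\]
Moreover $\|\Gamma_i\|_4\leq2\|\xi_i\|_4\leq3$, so Lemma~\ref{lem:decouple} gives
\[
\Big|\E\Big[\varphi\sum_i\lambda_i\Gamma_i\Big]\Big|\leq C\tau^{-\alpha/2}\eta\sqrt{y(T)} .
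\]
Choose $\tau$, then $T$, and then $\eta$, so that the coefficients of $\sqrt{y(1)}$, $\sqrt{\bar y}$ and $\sqrt{y(T)}$ are at most $1/8$. This fixes $\beta_0$. For every $z$ and $f$ we get
\begin{equation}\label{eq:renewal}
y(0)\leq\tfrac1{16}\big\{y(1)+y(T_1)+y(T)+\bar y\big\}.
\end{equation}

Now define $f_s$ and $y$ with an arbitrary horizon $t$. For $s\leq t-T$, apply \eqref{eq:renewal} to $f_{s+T}$ at the point $Z_s$ and take expectations. This gives $y(s)\leq\frac14\sup_{[s,s+T]}y$. For $s>t-T$ we have $y(s)\leq e^{2\ell T}y(t)$. Define $\chi_0$ by $e^{2\chi_0T}=2$. The finite number $y^*=\sup_{s\leq t}e^{2\chi_0(t-s)}y(s)$ then satisfies
\[
y^*\leq\max\{y^*/2,\;2e^{2\ell T}y(t)\}.
\]
Hence $y(0)\leq2e^{2\ell T}e^{-2\chi_0t}y(t)$, which is the gradient estimate. The Wasserstein bound follows from Lemma~\ref{lem:kuwada}.
\end{proof}

\subsection{From contraction to entropy}\label{sec:entropy}
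From now on $\beta\leq\beta_0$. We first obtain a Girsanov bound in which old perturbations are discounted.

\begin{lemma}\label{lem:girsanov}
Let $Z^a_0=z'$ and $\nu_t=\law Z_t^a$. For $t\geq1$,
\[
\Wc_2^2(\nu_t,\delta_zP_t)+\KL(\nu_t|\delta_zP_t)\leq Ce^{-2\chi_0t}|z-z'|^2+C\int_0^te^{-\chi_0(t-s)}\E|a_s|^2\dd s .
\]
\end{lemma}
\begin{proof}
Take $0=t_0<\dots<t_n=t$, where the first step has length at most one and the others have length one. Synchronous coupling gives
\[
\Wc_2^2(\nu_{t_j},\nu_{t_{j-1}}P_{t_j-t_{j-1}})\leq C\int_{t_{j-1}}^{t_j}\E|a_s|^2\dd s .
\]
By the triangle inequality and Lemma~\ref{lem:contraction},
\[
\Wc_2(\nu_t,\delta_zP_t)\leq Ce^{-\chi_0t}|z-z'|+C\sum_{j=1}^ne^{-\chi_0(t-t_j)}\Big(\int_{t_{j-1}}^{t_j}\E|a_s|^2\dd s\Big)^{1/2}.
\]
Cauchy--Schwarz gives the Wasserstein bound, for all $t\geq0$. For the entropy apply Lemma~\ref{lem:short} with $\tau=1$ and $\mu=\delta_zP_{t-1}$.
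\end{proof}

We apply this to the F\"ollmer drift, for which the undiscounted Girsanov bound is an equality. For its use in proving functional inequalities see~\cite{DGW,Lehec}.

\begin{lemma}\label{lem:lsi}
There is $\chi\in(0,\chi_0]$, depending only on the parameters, such that the following holds with $\kappa_t=C(1\wedge t)^{-\alpha}e^{-2\chi t}$. For all $z$, all $t>0$ and all $f\in C_b^1$ with $\inf f>0$,
\[
\frac{|\nabla P_tf(z)|^2}{\kappa_t\,P_tf(z)}\leq\Ent_{\delta_zP_t}f\leq C\,P_t\Big(\frac{|\nabla f|^2}f\Big)(z).
\]
\end{lemma}
\begin{proof}
Normalize $P_tf(z)=1$. Put $f_s=P_{t-s}f$ and $\dd\PP^f=f(Z_t)\,\dd\PP$. By \eqref{eq:clark} and Girsanov's theorem, under $\PP^f$ the process $Z$ solves the perturbed equation with the bounded drift $a_s=\sigma B^\top\nabla\log f_s(Z_s)$. Its law $\nu_s$ has density $f_s$ with respect to $\delta_zP_s$. Therefore
\[
\Ec(s):=\KL(\nu_s|\delta_zP_s)=\frac12\int_0^s\E^f|a_r|^2\dd r,\qquad\Ec(t)=\Ent_{\delta_zP_t}f .
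\]
Lemma~\ref{lem:girsanov} with $z'=z$ gives $C_1\geq1$ such that
\[
\Ec(s)\leq C_1\int_0^se^{-\chi_0(s-r)}\,\dd\Ec(r),\qquad1\leq s\leq t .
\]
Choose $T_2\geq1$ with $C_1e^{-\chi_0T_2}\leq1/2$. The part of the right-hand side with $r\leq s-T_2$ is at most $\Ec(s)/2$. Hence
\begin{equation}\label{eq:window}
\Ec(s)\leq2C_1\big\{\Ec(s)-\Ec((s-T_2)_+)\big\},\qquad0\leq s\leq t,
\end{equation}
the case $s\leq T_2$ being trivial.

Put $\tau=1\wedge t$. By \eqref{eq:window}, $\Ec(s-T_2)\leq(1-\frac1{2C_1})\Ec(s)$ for $s\geq T_2$. Iterating, we get $\Ec(\tau)\leq Ce^{-2\chi t}\Ec(t)$ for some $\chi\in(0,\chi_0]$. Since $\sigma B^\top Y_s=f_s(Z_s)a_s$, the identity \eqref{eq:bismut} reads
\[
\nabla P_tf(z)\cdot e=\E^f\int_0^\tau a_s\cdot\{\psi_s+\sigma^{-1}\nabla b(X_s)\theta_s\}\,\dd s .
\]
By \eqref{eq:steer}, $|\nabla P_tf(z)|^2\leq C\tau^{-\alpha}\Ec(\tau)$. This proves the left inequality.

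Next, $|\nabla f_s|\leq e^{\ell(t-s)}P_{t-s}|\nabla f|$. By Cauchy--Schwarz,
\[
\E^f|a_s|^2\leq\sigma^2P_s\big(|\nabla f_s|^2/f_s\big)(z)\leq\sigma^2e^{2\ell(t-s)}P_t\big(|\nabla f|^2/f\big)(z).
\]
Inserting this in \eqref{eq:window} at time $t$ proves the right inequality.
\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:blocks} and~\ref{ass:int} hold. Put $\alpha=3$ for \eqref{eq:uld} and $\alpha=1$ for \eqref{eq:old}. There are $\beta_0,\chi,C>0$, depending only on $\gamma,L,m,M,R,G,k$, such that the following holds whenever $\sup_x\|\nabla F(x)\|\leq\beta_0$.
\begin{enumerate}
\item[(i)] For all $q\in[1,\infty)$, $t>0$ and $z,z'$,
\[
\Ren_q(\delta_zP_t|\delta_{z'}P_t)\leq Cq\,(1\wedge t)^{-\alpha}e^{-2\chi t}|z-z'|^2 .
\]
\item[(ii)] There is a unique invariant probability measure $\mu_\infty$. For $\mu=\mu_\infty$ and for every $\mu=\delta_zP_t$,
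\[
\Ent_\mu f\leq C\int\frac{|\nabla f|^2}f\,\dd\mu\qquad(f\in C_b^1,\ \inf f>0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We integrate the left inequality of Lemma~\ref{lem:lsi} along a segment, as in~\cite{ATW09}. Let $\rho>1$, $\rho_s=1+s(\rho-1)$ and $z_s=z+s(z'-z)$. For $f\in C_b^1$ with $\inf f>0$, put $H_s=\Ent_{\delta_{z_s}P_t}(f^{\rho_s})/P_tf^{\rho_s}(z_s)$. Then
\[
\frac{\dd}{\dd s}\frac{\log P_tf^{\rho_s}(z_s)}{\rho_s}
\geq\frac{(\rho-1)H_s}{\rho_s^2}-\frac{\sqrt{\kappa_tH_s}\,|z-z'|}{\rho_s}
\geq-\frac{\kappa_t|z-z'|^2}{4(\rho-1)} .
\]
Integration over $[0,1]$ gives
\begin{equation}\label{eq:power}
P_tf(z)\leq\big(P_tf^\rho(z')\big)^{1/\rho}\exp\Big(\frac{\kappa_t|z-z'|^2}{4(\rho-1)}\Big).
\end{equation}
By approximation in $L^\rho(\delta_zP_t+\delta_{z'}P_t)$, this holds for all bounded measurable $f\geq0$. Thus $\delta_zP_t\ll\delta_{z'}P_t$. With $q=\rho/(\rho-1)$, duality bounds the $L^q(\delta_{z'}P_t)$ norm of the density by $\exp((q-1)\kappa_t|z-z'|^2/4)$. This means $\Ren_q\leq q\kappa_t|z-z'|^2/4$. The case $q=1$ follows from $\KL\leq\Ren_q$ as $q\downarrow1$.

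(ii) Lemma~\ref{lem:contraction} and Banach's fixed point theorem give an invariant $\mu_\infty$ with $\delta_zP_t\to\mu_\infty$ weakly for every $z$. This convergence implies uniqueness. The inequality for $\delta_zP_t$ is contained in Lemma~\ref{lem:lsi}, and it passes to the weak limit.
\end{proof}

\begin{remark}
The hypotheses of~\cite{HN} are $N=1$, $F=0$, condition (I) with $M=L$, and $\gamma^2>2(L+m)^2/m$. They imply ours. So part (i) contains the inequality of~\cite{HN}, with different constants, and provides the R\'enyi extension proposed there.
\end{remark}

\begin{corollary}\label{cor:gibbs}
Under Assumption~\ref{ass:blocks} there are $\beta_0,C>0$, depending only on $L,m,M,R,G,k$, with the following property. For every $\Psi\in C^2(\R^d)$ with $\sup_x\|\nabla^2\Psi(x)\|\leq\beta_0$, the probability measure proportional to $\exp(-\sum_iu_i(x_i)-\Psi(x))$ satisfies the log-Sobolev inequality with constant $C$.
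\end{corollary}
\begin{proof}
We may assume $\beta_0<m$. The density is then integrable by \eqref{eq:secant} below. It is invariant for \eqref{eq:old} with $F=-\nabla\Psi$, so Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\subsection{Harnack inequalities and gradient bounds}

We record the dual form of Theorem~\ref{thm:main}(i) and deduce an $L^1$ gradient bound. The passage through isoperimetry follows the ideas of Bakry and Ledoux~\cite{BL}. It is also the route to $\Wc_\infty$ taken in~\cite{UFI}.

\begin{theorem}\label{thm:harnack}
Under the hypotheses of Theorem~\ref{thm:main}, including $\beta\leq\beta_0$, let $\kappa_t=C(1\wedge t)^{-\alpha}e^{-2\chi t}$ be as in Lemma~\ref{lem:lsi}. For $t>0$, $\rho>1$ and bounded measurable $f$ with $\inf f>0$,
\[
(P_tf(z))^\rho\leq P_tf^\rho(z')\exp\Big(\frac{\rho\,\kappa_t|z-z'|^2}{4(\rho-1)}\Big),\qquad
P_t\log f(z)\leq\log P_tf(z')+\frac{\kappa_t}4|z-z'|^2 .
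\]
Moreover, for $t\geq0$ and $f\in C_b^1$,
\[
|\nabla P_tf|\leq Ce^{-\chi t}P_t|\nabla f|,\qquad
\Wc_\infty(\delta_zP_t,\delta_{z'}P_t)\leq Ce^{-\chi t}|z-z'| .
\]
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:power}. The second follows from $\KL\leq\kappa_t|z-z'|^2/4$ and the Donsker--Varadhan formula. By Lemma~\ref{lem:kuwada} it remains to prove the gradient bound.

Define $\Ic(a)=\Ic(1-a)=a\sqrt{\log(1/a)}$ for $0\leq a\leq1/2$. This function is comparable to the Gaussian isoperimetric profile. Let $E$ be a Borel set with $P_t\one_E\not\equiv0$. Applying \eqref{eq:power} to $\one_E$ and optimizing in $\rho$ shows that
\begin{equation}\label{eq:lip}
\sqrt{\log(1/P_t\one_E)}\quad\text{is finite and }\tfrac12\sqrt{\kappa_t}\text{-Lipschitz}.
\end{equation}
Using this for $E$ and its complement, we see that the local Lipschitz constant of $P_t\one_E$ is at most $\sqrt{\kappa_t}\,\Ic(P_t\one_E)$. Integrating over the level sets of $f$,
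\begin{equation}\label{eq:levels}
|\nabla P_tf|\leq\sqrt{\kappa_t}\int_\R\Ic(P_t\one_{\{f>r\}})\,\dd r .
\end{equation}
On the other hand, the Gaussian isoperimetric inequality and the coarea formula on Wiener space, applied to $f(Z_s)$, give
\begin{equation}\label{eq:iso}
\int_\R\Ic(P_s\one_{\{f>r\}})\,\dd r\leq C_s\,P_s|\nabla f| .
\end{equation}
We claim that there is $s\geq1$, depending only on the parameters, such that for all $E$ and all $t\geq s$,
\begin{equation}\label{eq:claim}
\Ic(P_t\one_E)\leq C\,P_{t-s}\,\Ic(P_s\one_E).
\end{equation}
Together, \eqref{eq:levels}--\eqref{eq:claim} give the gradient bound for $t\geq s$. For $t\leq s$ it follows from $\|\Phi_{0,t}\|\leq e^{\ell t}$.

To prove \eqref{eq:claim} at $z$, we may assume by symmetry that $a=P_t\one_E(z)\in(0,1/2]$. Put $\mu=\delta_zP_{t-s}$, $g=\sqrt{\log(1/P_s\one_E)}$ and $\bar g=\mu g$, so that $a=\mu(e^{-g^2})$. By \eqref{eq:lip}, Theorem~\ref{thm:main}(ii) and Herbst's argument, we can fix $s$ so large that
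\[
\mu(|g-\bar g|>r)\leq2e^{-400r^2},\qquad r>0 .
\]
Then $a\geq\frac9{10}e^{-(\bar g+1/10)^2}$. Since $a\leq1/2$, this forces $\bar g\geq1/2$, and hence $a\geq e^{-2\bar g^2}$. It follows that $\mu(g<\bar g/2)\leq2e^{-100\bar g^2}\leq a/2$. On $\{g\geq\bar g/2\}$ we have $g\geq1/4$, so $\Ic(e^{-g^2})\geq c\,\bar g\,e^{-g^2}$. Therefore
\[
\mu\,\Ic(e^{-g^2})\geq c\,\bar g\,a/2\geq c'\,\Ic(a),
\]
which is \eqref{eq:claim}.
\end{proof}

\section{Conclusion, limitations and future work}
For non-convex blocks with bounded Hessians and strongly convex tails, and in the stated friction range, a small bound on the operator norm of the interaction yields the Harnack, log-Sobolev and contraction estimates of the strongly convex theory, up to constants independent of the number of blocks. Lemma~\ref{lem:girsanov} also turns mean-square errors in the force, such as those from a discretization or a learned gradient, into entropy bounds that are uniform in time.

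\paragraph{Limitations and future work}
Some smallness is necessary. Take two scalar blocks with $u_i(x)=mx^2/2$ and $F(x_1,x_2)=\beta(-x_2,x_1)$. At $\beta=\gamma\sqrt m$ the linear drift of \eqref{eq:uld} has the eigenvalues $\pm\mathrm i\sqrt m$, so there is no contraction. Our threshold, however, is not explicit and is presumably far from optimal. The proof applies Gr\"onwall's inequality over the whole mixing time of a block, so it does not compete numerically with the equilibrium criteria of~\cite{Helffer,Marton,BB} where these apply. It would be interesting to obtain a threshold that does not depend on the barrier height. We make no claim for $\gamma\leq\sqrt M-\sqrt m$ or for unbounded Hessians.

\appendix
\section{Helper Results}

The friction condition enters only through the following lemma. For strongly convex potentials this range of frictions is due to Monmarch\'e~\cite{Mon2}.

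\begin{lemma}\label{lem:lyap}
There is a quadratic form $Q$ with $c|z|^2\leq Q(z)\leq C|z|^2$ such that the following holds in every dimension.
\begin{enumerate}
\item[(i)] If $\mathcal H$ is symmetric and $mI\preceq\mathcal H\preceq MI$, then $\nabla Q(z)\cdot(A-B\mathcal H\Pi)z\leq-cQ(z)$.
\item[(ii)] Two solutions of \eqref{eq:forced} with the same force and the same noise satisfy, for $t\geq s$,
\[
|\bar Z_t-\bar Z'_t|\leq Ce^{-c(t-s)}|\bar Z_s-\bar Z_s'|+C .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For \eqref{eq:old} take $Q(x)=|x|^2$. For \eqref{eq:uld} take
\[
Q(x,v)=\big(\sqrt{mM}+\gamma^2/2\big)|x|^2+\gamma\,x\cdot v+|v|^2 .
\]
The expression in (i) then equals $-\gamma|v|^2-\gamma\,x\cdot\mathcal Hx+2v\cdot(\sqrt{mM}\,I-\mathcal H)x$. On an eigenspace of $\mathcal H$ with eigenvalue $\lambda\in[m,M]$ it is negative definite, because
\[
(\sqrt{mM}-\lambda)^2=(\sqrt M-\sqrt m)^2\lambda+(\lambda-m)(\lambda-M)<\gamma^2\lambda .
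\]
Compactness of $[m,M]$ gives a uniform constant.

(ii) For all $x,x'$ there is a symmetric $\mathcal H$ with $mI\preceq\mathcal H\preceq MI$ and
\begin{equation}\label{eq:secant}
|\nabla u_i(x)-\nabla u_i(x')-\mathcal H(x-x')|\leq2\max\{G,\,R(L+m)\}.
\end{equation}
In case (II), average $\nabla^2u_i^0$ along the segment from $x'$ to $x$. In case (I), average $\nabla^2u_i$ after replacing it by $mI$ on the part of the segment inside the ball, which has length at most $2R$. By (i), the difference $D$ of the two solutions satisfies $\frac{\dd}{\dd t}Q(D)\leq-cQ(D)+C\sqrt{Q(D)}$. Gr\"onwall's inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem:kuwada}
Let $(p,p')=(2,2)$ or $(p,p')=(\infty,1)$, and let $t>0$. If $|\nabla P_tf|\leq K(P_t|\nabla f|^{p'})^{1/p'}$ for all $f\in C_b^1$, then $\Wc_p(\mu P_t,\nu P_t)\leq K\Wc_p(\mu,\nu)$ for all probability measures $\mu,\nu$.
\end{lemma}
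\begin{proof}
This is Kuwada's duality theorem~\cite{Kuwada1,Kuwada2}, once the hypothesis is known for all bounded Lipschitz $f$, with $|\nabla\cdot|$ read as the local Lipschitz constant. To extend it, mollify $f$ and integrate the hypothesis along segments. By Girsanov's theorem $\delta_zP_t$ has a Lebesgue density, so the integrated bound passes to the limit. By Lemma~\ref{lem:short} and Pinsker's inequality, $P_t|\nabla f|^{p'}$ is continuous. Shrinking the segment gives the pointwise bound.
\end{proof}

\end{document}
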